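\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section} \numberwithin{theorem}{section}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Relative perturbation resilience for monotone Lipschitz variational inequalities: a projection method with the optimal convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We consider solvable variational inequalities with a monotone and Lipschitz continuous mapping in a real Hilbert space. Each evaluation of the mapping carries an error whose norm may be as large as $\sigma$ times the residual at the evaluated point. The errors may be adversarial and need not be summable. For every $\sigma>0$ they can make the extragradient method diverge. We show that every level $\sigma\in(0,1)$ can nevertheless be tolerated. A projection method with fractional memory, tuned to $\sigma$ and to the Lipschitz constant, reduces the gap of its averaged iterate on bounded sets at the rate
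\[
O(t^{-p_\sigma}),\qquad p_\sigma=\frac{2}{\pi}\arccos\sigma ,
\]
after $t$ evaluations. In infinite dimensions no deterministic or randomized method has a better worst-case rate. For the residual, the upper and lower bounds differ by a factor $\sqrt{\log t}$. For unconstrained strongly monotone problems we obtain linear convergence, with the optimal power $1/p_\sigma$ of the condition number.

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\HH$, and let $F:C\to\HH$ be monotone and $L$-Lipschitz continuous. The variational inequality (VI) asks for a point $x^*\in C$ with
\begin{equation}\label{vi}
\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C .
\end{equation}
Two standard methods for (\ref{vi}) are the extragradient method of Korpelevich \cite{Kor} and the subgradient extragradient method of Censor, Gibali and Reich \cite{CGR}. Dong, Gibali, Jiang and Tang \cite{DGJT} studied both under outer perturbations. For the first method the perturbed step is
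\begin{equation}\label{eg}
\left\{
\begin{array}{l}
y^k=P_C(x^k-\gamma_kF(x^k)+e_1^k),\smallskip\\
x^{k+1}=P_C(x^k-\gamma_kF(y^k)+e_2^k).
\end{array}\right.
\end{equation}
They proved that summable errors preserve weak convergence. Such errors also preserve Nemirovski's \cite{Nem04} bound $\langle F(x),y_t-x\rangle\le O(1/t)$, $x\in C$, on the gap of an average $y_t$ of the iterates.

Summability prescribes the accuracy of the evaluations in advance. It is often more natural to have a fixed \emph{relative} accuracy. In this model an evaluation at $x\in C$ returns $F(x)+e$, where $e$ is unknown and
\begin{equation}\label{rel}
\|e\|\le\sigma\,r(x),\qquad r(x):=\operatorname{dist}\big(0,F(x)+N_C(x)\big).
\end{equation}
Here $N_C$ is the normal cone. For $C=\HH$ the requirement is $\|e\|\le\sigma\|F(x)\|$.

For unconstrained smooth strongly convex minimization, the gradient method tolerates every $\sigma<1$; see Polyak \cite[Chapter 4]{Pol} and de Klerk, Glineur and Taylor \cite{KGT}. For monotone operators the known results ask for more. Rockafellar's relative criterion for the proximal point method \cite{Roc} has summable tolerances. Solodov and Svaiter \cite{SS} allow a constant tolerance, but their correction step uses an exact value of the operator. Hsieh et al.\ \cite{HACM} treat multiplicative noise with mean zero. Le, Mordukhovich and Th\'era \cite{LMT} allow bounded nonsummable errors and obtain approximate solutions. The difficulty with (\ref{rel}) is that an arbitrarily small relative error turns a rotation into an outward spiral, on which (\ref{eg}) diverges (Example \ref{ex}). We are not aware of an earlier method that solves all monotone Lipschitz problems under (\ref{rel}) with a fixed $\sigma>0$.

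This paper determines which levels $\sigma$ can be tolerated and at what cost. For $\sigma\ge1$ and $C=\HH$ every evaluation may return zero, so no method can work. For $\sigma\in(0,1)$ put
\begin{equation}\label{psigma}
p_\sigma=\frac2\pi\arccos\sigma\in(0,1).
\end{equation}
Assume that (\ref{vi}) has a solution and that $\sigma$ and $L$ are known. We prove the following, with constants that depend on $\sigma$.
\begin{itemize}
\item An explicit method with one evaluation and one projection per step has gap $O(t^{-p_\sigma})$ on bounded subsets of $C$ (Theorem \ref{thm:gap}).
\item When the method is tuned to the horizon $t$, its best residual is $O(t^{-p_\sigma}\sqrt{\log t})$ (Theorem \ref{thm:res} and Remark \ref{rem:res}).
\item If $C=\HH$ and $F$ is $\nu$-strongly monotone, the restarted method reduces the distance to the solution by a factor $\epsilon$ in $O((L/\nu)^{1/p_\sigma}\log(1/\epsilon))$ evaluations (Corollary \ref{cor:lin}).
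\item If $\dim\HH=\infty$, then no method, even a randomized one, has worst-case gap or residual $o(t^{-p_\sigma})$. The complexity in the previous item is also optimal when $L/\nu$ is large and $\epsilon$ is small (Theorem \ref{thm:low}).
\end{itemize}

The exponent has a simple explanation. We replace the difference $x^k-x^{k-1}$ in the projected gradient step by a fractional difference $K$ of order $p<1$. By monotonicity, the symmetric part of $K$ pairs nonnegatively with the values of $F$. The skew part of $K$ is at most $\sin(p\pi/2)$ times as large as $K$. So, in the space of whole trajectories, the angle between $F(x)$ and $-Kx$ is at least $(1-p)\pi/2$. An error of relative size $\sigma$ turns a vector by at most $\arcsin\sigma$, and the two angles are equal when $p=p_\sigma$. Most of the work goes into reaching this borderline case with an explicit step and without a logarithmic loss.

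Several ingredients come from earlier work. Using a fractional order to keep a constant phase margin goes back to Bode \cite{Bode}. Evolution equations with such memory and an accretive nonlinearity were studied by Gripenberg \cite{Gri}. Lemma \ref{lem:mono} is a multiplier inequality of Zames--Falb type \cite{ZF}, weighted by a ground state substitution as in \cite{FS}. Lessard, Recht and Packard \cite{LRP} applied such multipliers to optimization methods, also with relative noise. The pull toward the starting point is in the spirit of Halpern \cite{Hal}. The lower bound combines the chain constructions of Nemirovski \cite{Nem92} and Nesterov \cite{Nes} with random rotations as in \cite{WS}. For the role of the shape of the spectrum in such bounds, see Azizian et al.\ \cite{ASMLG}.

Section \ref{sec:pre} collects estimates for fractional differences. Section \ref{sec:alg} presents the method, its convergence analysis and its rates, and applies it to inexact resolvents. Section \ref{sec:low} proves the lower bound.

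\section{Preliminaries}\label{sec:pre}

We write $P_C$ for the metric projection onto $C$, and
\[
N_C(x)=\{n\in\HH\mid\langle n,y-x\rangle\le0\text{ for all }y\in C\},\qquad x\in C .
\]
Recall that $x=P_C(u)$ if and only if $x\in C$ and $u-x\in N_C(x)$. The residual $r$ in (\ref{rel}) vanishes exactly on the solution set $SOL(C,F)$ of (\ref{vi}). Since $P_C$ is nonexpansive, $\|x-P_C(x-\gamma F(x))\|\le\gamma r(x)$ for every $\gamma>0$. Hence (\ref{rel}) also covers errors measured against the length of the projected step.

Fix $p\in(0,1)$ and put
\[
s=\sin\frac{p\pi}2,\qquad\sigma_p=\cos\frac{p\pi}2,\qquad\tau=\frac{1-p}2 .
\]
The notation $X\lesssim Y$ means that $X$ is at most a constant times $Y$. The constant depends only on $p$, and it can be chosen uniformly for $p$ in a compact subset of $(0,1)$.

Sequences are indexed by $\ZZ$. The inner product and norm of $\ell^2=\ell^2(\ZZ;\HH)$ are again written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $(\nabla u)_k=u_k-u_{k-1}$. For $z=e^{i\omega}$ let $\hat u(z)=\sum_ku_kz^k$, with values in the complexification of $\HH$. Define
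\[
[u]_a^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-z|^{2a}\|\hat u(z)\|^2\,d\omega .
\]

\begin{lemma}\label{lem:sob}
For $u\in\ell^2$ the following hold.
\begin{itemize}
\item[(i)] $[u]_{1-\tau}^2\lesssim\sum_{j<k}(k-j)^{-2-p}\|u_k-u_j\|^2\lesssim[u]_{1-\tau}^2$.
\item[(ii)] $\sum_{k\ge1}k^{-a}\|u_k\|^2\lesssim[u]_\tau^2$ for $a=2-2p$ and for $a=1-p/2$.
\end{itemize}
\end{lemma}

\textit{Proof.} (i) For $0<|\omega|\le\pi$, the sum $\sum_{n\ge1}n^{-2-p}|1-e^{in\omega}|^2$ is comparable to $|\omega|^{1+p}$, as one sees by splitting it at $n=\pi/|\omega|$. Now apply Parseval's identity.

(ii) Fix $n\ge1$ and write $u=u'+u''$, where $u'$ contains the frequencies $|\omega|\le1/n$. Then $\|u''\|^2\lesssim n^{2\tau}[u]_\tau^2$. Since $2\tau<1$, the Cauchy--Schwarz inequality gives $\sup_k\|u'_k\|^2\lesssim n^{2\tau-1}[u]_\tau^2$. Thus $\sum_{k=1}^n\|u_k\|^2\lesssim n^{2\tau}[u]_\tau^2$. Both values of $a$ exceed $2\tau=1-p$, so summation over dyadic blocks gives the claim. $\Box$

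\medskip
The binomial series $(1-z)^p=1-\sum_{j\ge1}c_jz^j$ has coefficients
\[
c_j=\frac pj\prod_{i=1}^{j-1}\Big(1-\frac pi\Big),\qquad 0<c_j\le p\,j^{-1-p},\qquad\sum_{j\ge1}c_j=1 .
\]
We halve the first coefficient and set
\begin{equation}\label{kappa}
\kappa_1=\frac p2,\qquad\kappa_j=c_j\quad(j\ge2),\qquad\kappa=\sum_{j\ge1}\kappa_j=1-\frac p2 .
\end{equation}
The fractional difference $K$ and its adjoint are
\[
(Ku)_k=\sum_{j\ge1}\kappa_j(u_k-u_{k-j}),\qquad(K^*u)_k=\sum_{j\ge1}\kappa_j(u_k-u_{k+j}).
\]
Put $M=(K+K^*)/2$ and $J=(K-K^*)/2$. On $\ell^2$ the operator $K$ has the symbol
\[
\widehat K(z)=(1-z)^p-\frac p2(1-z),
\]
and $M$ and $J$ have the symbols $\operatorname{Re}\widehat K$ and $i\operatorname{Im}\widehat K$.

\begin{lemma}\label{lem:phase}
For $u\in\ell^2$,
\[
[Ku]_\tau+[Ju]_\tau\lesssim[u]_{1-\tau}\qquad\text{and}\qquad[u]_{1-\tau}^2\lesssim\|Ku\|^2-s^{-2}\|Ju\|^2 .
\]
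\end{lemma}

\textit{Proof.} Write $1-z=\varrho e^{i\vartheta}$ with $0<\varrho\le2$. By symmetry we may assume $0\le\vartheta<\pi/2$. Then
\[
\widehat K=\varrho^pe^{ip\vartheta}\big(1-\lambda e^{i(1-p)\vartheta}\big),\qquad\lambda=\tfrac p2\varrho^{1-p}\le2^{-p}p .
\]
The factor in parentheses has modulus in $[1-p,2]$. Since $p+\tau=1-\tau$, the first claim follows.

Denote the argument of that factor by $-\psi$. Then
\[
\tfrac12\lambda\sin((1-p)\vartheta)\le\psi\le\arcsin\lambda\le2^{-p}\,\frac{p\pi}2,\qquad\arg\widehat K=p\vartheta-\psi .
\]
Hence $p\pi/2+\arg\widehat K\ge(1-2^{-p})p\pi/2$. Moreover,
\[
\frac{p\pi}2-\arg\widehat K=p\Big(\frac\pi2-\vartheta\Big)+\psi\gtrsim\varrho^{1-p},
\]
by the first term if $\vartheta\le\pi/4$ and by the second otherwise. So $p\pi/2-|\arg\widehat K|\gtrsim\varrho^{1-p}$. The derivative of the sine is at least $\sigma_p$ on $[0,p\pi/2]$, and therefore
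\[
|\widehat K|^2-s^{-2}(\operatorname{Im}\widehat K)^2\ge|\widehat K|^2\big(1-s^{-1}\sin|\arg\widehat K|\big)\gtrsim\varrho^{2p}\varrho^{1-p}=\varrho^{2(1-\tau)} .
\]
Parseval's identity gives the second claim. $\Box$

\medskip
We say that a real sequence $b$ is \emph{of order $a$} if $b_k=0$ for $k\le0$, and $|b_k|\lesssim k^a$ and $|(\nabla b)_k|\lesssim k^{a-1}$ for $k\ge1$. Our weight sequence is
\[
\chi_k=k^{p/2}\quad(k\ge1),\qquad\chi_k=0\quad(k\le0).
\]

\begin{lemma}\label{lem:test}
\begin{itemize}
\item[(i)] The sequence $K\chi$ is of order $-p/2$.
\item[(ii)] Let $t\ge1$, and let $b$ be of order $-p/2$ with $b_k=0$ for $k>2t$. Then $\sum_kb_k^2\lesssim t^{2\tau}$. For every $u\in\ell^2$ supported on $k\ge1$,
\[
\Big\|\sum_kb_k(Ku)_k\Big\|+\Big\|\sum_kb_k(K^*u)_k\Big\|\lesssim t^\tau\Big(\sum_{k\ge1}\min\{k,t\}^{-2p}\|u_k\|^2\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\textit{Proof.} We first show that if $b$ is of order $a\in\{p/2,\,p/2-1,\,-p/2\}$, then
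\begin{equation}\label{order}
|(Kb)_k|+|(K^*b)_k|\lesssim k^{a-p},\qquad k\ge1 .
\end{equation}
For $j\le k/2$ we have $|b_k-b_{k\pm j}|\lesssim jk^{a-1}$, so these terms contribute $\lesssim k^{a-p}$. The terms with $j>k/2$ contribute at most a constant times
\[
k^{a-p}+k^{-1-p}\sum_{i=1}^ki^a+\sum_{j>k/2}j^{a-1-p}.
\]
This is $\lesssim k^{a-p}$ because $-1<a<p$, and (\ref{order}) follows.

Part (i) is (\ref{order}) applied to $\chi$ and to $\nabla\chi$, since $K$ commutes with $\nabla$. In (ii) the bound on $\sum b_k^2$ is immediate. For $k>4t$ we have $(K^*b)_k=0$ and $|(Kb)_k|\lesssim k^{-1-p}t^{1-p/2}$. Together with (\ref{order}), this gives
\[
\sum_{k\ge1}\min\{k,t\}^{2p}\big(|(Kb)_k|^2+|(K^*b)_k|^2\big)\lesssim\sum_{k=1}^{4t}k^{-p}+t^{2+p}\sum_{k>4t}k^{-2-2p}\lesssim t^{1-p}.
\]
Move $K$ or $K^*$ from $u$ to $b$ and apply the Cauchy--Schwarz inequality. $\Box$

\section{The fractional projection method with relative perturbations}\label{sec:alg}

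We work under the following assumptions. The first three are those used in \cite{DGJT} for the extragradient method.

\begin{condition}\label{c1}
$SOL(C,F)\ne\emptyset$.
\end{condition}

\begin{condition}\label{c2}
$\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$.
\end{condition}

\begin{condition}\label{c3}
$\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$, where $L>0$.
\end{condition}

\begin{condition}\label{c4}
The evaluation at the iterate $x^k$ returns $F(x^k)+e^k$, where
\[
\|e^k\|^2\le\sigma^2r(x^k)^2+\varepsilon_k^2,\qquad\sigma\in[0,1),\quad\varepsilon_k\ge0 .
\]
\end{condition}

The model (\ref{rel}) is the case $\varepsilon_k=0$. The numbers $\varepsilon_k$ allow absolute errors in addition. Nothing else is assumed about $e^k$, which may depend on the whole past. We first show why a new method is needed.

\begin{example}\label{ex}
{\rm Let $\sigma\in(0,1)$, and let the step sizes in (\ref{eg}) satisfy $0<\gamma_k\le\bar\gamma$ and $\sum\gamma_k=\infty$. Take $C=\HH=\mathbb R^2\cong\mathbb C$ and $F(x)=i\lambda x$ with $\lambda=\min\{L,\sigma/\bar\gamma\}$. Let each evaluation return $(i-\sigma)\lambda x$, which satisfies (\ref{rel}). Put $\lambda_k=\gamma_k\lambda\le\sigma$. The extragradient and the subgradient extragradient methods both become
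\[
x^{k+1}=\big(1-(i-\sigma)\lambda_k+(i-\sigma)^2\lambda_k^2\big)x^k .
\]
The real part of the factor is $1+\sigma\lambda_k-(1-\sigma^2)\lambda_k^2\ge1+\sigma^3\lambda_k$. Hence $\|x^k\|\to\infty$ whenever $x^0\ne0$. For a related example concerning the proximal point method, see \cite{SS}.}
\end{example}

\begin{algorithm}\label{alg}
\textbf{The fractional projection method}

\textbf{Step 0}: Choose $p\in(0,1)$, $\gamma>0$ and $x^0\in C$. Take $\kappa_j$ and $\kappa$ from (\ref{kappa}), and let $k=1$.

\textbf{Step 1}: Obtain the inexact value $F(x^{k-1})+e^{k-1}$ and compute
\begin{equation}\label{step}
\left\{
\begin{array}{l}
\displaystyle\tilde x^k=x^0+\frac1{\kappa+2k^{-p}}\Big(\sum_{j=1}^{k-1}\kappa_{k-j}\Big(\frac jk\Big)^{p/2}(x^j-x^0)-\gamma\big(F(x^{k-1})+e^{k-1}\big)\Big),\medskip\\
x^k=P_C(\tilde x^k).
\end{array}\right.
\end{equation}

\textbf{Step 2}: Increase $k$ by one and go to \textbf{Step 1}.
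\end{algorithm}

Like the inertial methods of \cite{DGJT}, this is a projected step with a deliberate outer perturbation built from earlier iterates. Here the perturbation involves all of them. The output after $t$ steps is the average
\begin{equation}\label{avg}
y_t=\frac2t\sum_{k=1}^t\Big(1-\frac k{t+1}\Big)x^k\in C .
\end{equation}
For $k\ge1$ put
\[
n^k=\gamma^{-1}(\kappa+2k^{-p})(\tilde x^k-x^k)\in N_C(x^k),\qquad v^k=F(x^k)+n^k,
\]
so that $r(x^k)\le\|v^k\|$. Fix $x^*\in SOL(C,F)$ and define $R_t\ge0$ by
\begin{equation}\label{Rt}
R_t^2=\|x^0-x^*\|^2+\gamma^2r(x^0)^2+\gamma^2t^{p-1}\sum_{k=0}^{t-1}(k+1)^p\varepsilon_k^2 .
\end{equation}
Under (\ref{rel}) this number does not depend on $t$.

\subsection{Convergence analysis}

The first lemma applies monotonicity to all pairs of points of a trajectory at once.

\begin{lemma}\label{lem:mono}
Assume Conditions \ref{c1} and \ref{c2}. For $k\ge1$ let $x^k\in C$ and $v^k\in F(x^k)+N_C(x^k)$ be arbitrary, and put
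\begin{equation}\label{xizeta}
\zeta_k=\chi_k(x^k-x^*),\qquad\xi_k=\gamma\chi_kv^k,
\end{equation}
with $\zeta_k=\xi_k=0$ for $k\le0$. Then $\langle\xi_k,\zeta_k\rangle\ge0$ for all $k$. If $\xi,\zeta\in\ell^2$, then
\[
\langle\xi,M\zeta\rangle\ge-\sum_{k\ge1}k^{-p}\langle\xi_k,\zeta_k\rangle .
\]
\end{lemma}

\textit{Proof.} The operator $F+N_C$ is monotone, and $0\in F(x^*)+N_C(x^*)$. This gives the first claim. For $j,k\ge1$, multiplying $\langle v^k-v^j,x^k-x^j\rangle\ge0$ by $\gamma\chi_k\chi_j$ gives
\[
\langle\xi_k,\zeta_j\rangle+\langle\xi_j,\zeta_k\rangle\le\frac{\chi_j}{\chi_k}\langle\xi_k,\zeta_k\rangle+\frac{\chi_k}{\chi_j}\langle\xi_j,\zeta_j\rangle .
\]
Therefore
\[
\langle\xi,M\zeta\rangle=\kappa\langle\xi,\zeta\rangle-\frac12\sum_{1\le j<k}\kappa_{k-j}\big(\langle\xi_k,\zeta_j\rangle+\langle\xi_j,\zeta_k\rangle\big)\ge\sum_{k\ge1}\frac{(M\chi)_k}{\chi_k}\langle\xi_k,\zeta_k\rangle ,
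\]
where $(M\chi)_k=\frac12\sum_{j\ge1}\kappa_j(2\chi_k-\chi_{k-j}-\chi_{k+j})$. In this sum the terms with $j\le k$ are nonnegative by concavity. For $j>k$ we use $\chi_{k+j}\le\chi_k+\chi_j$ and obtain
\[
(M\chi)_k\ge-\frac p2\sum_{j>k}j^{-1-p/2}\ge-k^{-p/2}=-k^{-p}\chi_k .\qquad\Box
\]

The next theorem is the main estimate. It includes the borderline case $\sigma=\sigma_p$.

\begin{theorem}\label{thm:main}
For every $p\in(0,1)$ there is $\theta_p\in(0,1/4]$, bounded away from zero on compact sets of $p$, with the following property. Assume that Conditions \ref{c1}--\ref{c4} hold with $\sigma\le\sigma_p=\cos(p\pi/2)$, and that $\gamma L\le\theta_p$. Then, for every $t\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{mainA}
\sum_{k=1}^t\Big(\gamma\langle v^k,x^k-x^*\rangle+t^{-p}\|x^k-x^*\|^2+\gamma^2(\sigma_p^2-\sigma^2)k^p\|v^k\|^2\Big)\lesssim t^{1-p}R_t^2 ,
\end{equation}
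where all terms on the left are nonnegative, and
\begin{equation}\label{mainB}
\gamma\Big\|\sum_{k=1}^t\Big(1-\frac k{t+1}\Big)v^k\Big\|\lesssim t^{1-p}R_t .
\end{equation}
\end{theorem}

\textit{Proof.} Fix $t$, put $Q=t^\tau R_t$, and assume for now only that $\gamma L\le1/4$.

\smallskip
\emph{Step 1: continuation of the trajectory.} We keep $x^0,\dots,x^t$ and replace the later iterates by auxiliary points, so that we can work in $\ell^2$. Choose $\delta>0$ so small that
\begin{equation}\label{delta}
\sum_{j\ge1}\kappa_j\min\{1,\delta j\}\le2t^{-2p}.
\end{equation}
For $k\ge1$ define
\begin{align*}
\mu_k&=2\min\{k,t\}^{-p}+\min\{1,\delta(k-t)_+\},\\
\beta_k&=\big((K\chi)_k+2k^{-p/2}\big)\min\{1,(2-k/t)_+\},\qquad f_k=\beta_k(x^0-x^*).
\end{align*}
Let $\eta_k=\gamma\chi_ke^{k-1}$ for $1\le k\le t$, and $\eta_k=0$ for $k>t$. All these sequences are zero for $k\le0$. By Lemma \ref{lem:test}(i), $\beta$ is of order $-p/2$, and it vanishes for $k>2t$.

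Multiply the first line of (\ref{step}) by $(\kappa+2k^{-p})\chi_k$. In the notation (\ref{xizeta}), we get for $1\le k\le t$
\begin{equation}\label{rec}
(\kappa+\mu_k)\zeta_k=\sum_{j\ge1}\kappa_j\zeta_{k-j}+f_k-\eta_k-\gamma\chi_k\big(F(x^{k-1})+n^k\big).
\end{equation}
For $k>t$ define recursively
\[
x^k=P_C\Big(x^*+\frac{\sum_{j\ge1}\kappa_j\zeta_{k-j}+f_k-\gamma\chi_kF(x^{k-1})}{(\kappa+\mu_k)\chi_k}\Big).
\]
Then (\ref{rec}) holds for these $k$ as well, with some $n^k\in N_C(x^k)$. We again put $v^k=F(x^k)+n^k$ and use (\ref{xizeta}). Finally, let
\[
\varphi_k=\gamma\chi_k\big(F(x^k)-F(x^*)\big),\qquad g_k=\gamma\chi_k\big(F(x^k)-F(x^{k-1})\big)\qquad(k\ge1),
\]
with $\varphi_k=g_k=0$ for $k\le0$. Write $\mu\zeta$ for the termwise product, and put $h=K\zeta+\mu\zeta$. Then (\ref{rec}) becomes the following identity on $\ZZ$:
\begin{equation}\label{E}
\xi+h-f-g=-\eta .
\end{equation}

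\emph{Step 2: crude bounds.} Rewrite (\ref{rec}) as
\[
(\kappa+\mu_k)\zeta_k+\gamma\chi_k\big(n^k+F(x^*)\big)=q_k:=\sum_{j\ge1}\kappa_j\zeta_{k-j}+f_k-\eta_k-\gamma\chi_k\big(F(x^{k-1})-F(x^*)\big).
\]
The two vectors on the left have a nonnegative inner product, so each has norm at most $\|q_k\|$. The second of them is $\xi_k-\varphi_k$, and $\|\varphi_k\|\le\gamma L\|\zeta_k\|$. Since $\kappa\ge1/2$, we obtain
\begin{equation}\label{crude1}
(\kappa+\mu_k)\|\zeta_k\|\le\|q_k\|,\qquad\|\xi_k\|\le2\|q_k\| .
\end{equation}
We have $\|q_1\|\lesssim Q$, and for $k\ge2$
\begin{equation}\label{crude2}
\|q_k\|\le\sum_{j\ge1}\kappa_j\|\zeta_{k-j}\|+\tfrac12\|\zeta_{k-1}\|+\|f_k\|+\|\eta_k\| .
\end{equation}
Here $\|f_k\|\lesssim Q$, and $\|\eta_k\|\le2\|\xi_{k-1}\|+Q$ by Condition \ref{c4}. By induction there is a constant $\Lambda\ge1$, depending only on $p$, such that
\begin{equation}\label{early}
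\|\zeta_k\|+\|\xi_k\|\le\Lambda^kQ,\qquad k\ge1 .
\end{equation}

For all $k$ from some index $k_1\ge2$ on, we have $\mu_k\ge1$ and $f_k=\eta_k=0$. Summing (\ref{crude1}) and (\ref{crude2}) over these $k$ gives
\[
(\kappa+1)\sum_{k=k_1}^n\|\zeta_k\|\le\Big(\kappa+\frac12\Big)\sum_{k=1}^n\|\zeta_k\|,\qquad n\ge k_1 .
\]
Thus $\sum\|\zeta_k\|<\infty$. It follows that $\zeta,\xi,\varphi,g$ and $h$ all belong to $\ell^2$.

\smallskip
\emph{Step 3: the energy inequality.} Define $w\in\ell^2$ and the finite numbers $N,S\ge0$ by
\[
w=\xi+s^{-2}J\zeta,\qquad N^2=\|w\|^2+[\zeta]_{1-\tau}^2+\|\mu\zeta\|^2,\qquad S=\sum_{k\ge1}k^{-p}\langle\xi_k,\zeta_k\rangle .
\]
Since $\mu_k\ge2k^{-p}$ and $K=M+J$, Lemma \ref{lem:mono} gives
\begin{equation}\label{e1}
\langle\xi,h\rangle\ge\langle\xi,J\zeta\rangle+S .
\end{equation}
From $2\langle\zeta_k-\zeta_{k-j},\zeta_k\rangle\ge\|\zeta_k\|^2-\|\zeta_{k-j}\|^2$ and (\ref{delta}) we get
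\[
2\langle K\zeta,\mu\zeta\rangle\ge\sum_{k\ge1}\|\zeta_k\|^2\sum_{j\ge1}\kappa_j(\mu_k-\mu_{k+j})\ge-2t^{-2p}\|\zeta\|^2\ge-\tfrac12\|\mu\zeta\|^2 .
\]
So $\|h\|^2\ge\|K\zeta\|^2+\frac12\|\mu\zeta\|^2$. We combine this with (\ref{e1}), complete the square and apply Lemma \ref{lem:phase}:
\begin{equation}\label{e2}
\begin{aligned}
\|\xi+h\|^2-\sigma_p^2\|\xi\|^2&=s^2\|\xi\|^2+2\langle\xi,h\rangle+\|h\|^2\\
&\ge s^2\|w\|^2+\big(\|K\zeta\|^2-s^{-2}\|J\zeta\|^2\big)+\tfrac12\|\mu\zeta\|^2+2S\\
&\gtrsim N^2+S .
\end{aligned}
\end{equation}
On the other hand, Condition \ref{c4} and $\chi_{k+1}^2\le(1+1/k)\chi_k^2$ give
\[
\|\eta\|^2\le\sigma^2\|\xi\|^2+\sum_{k\ge1}\frac{\|\xi_k\|^2}k+Q^2 .
\]
By (\ref{E}), $\|\xi+h\|^2\le\|\eta\|^2+2\langle\xi+h,f+g\rangle$. Inserting these two bounds into (\ref{e2}), we arrive at
\begin{equation}\label{energy}
N^2+S+(\sigma_p^2-\sigma^2)\|\xi\|^2\lesssim|\langle\xi+h,f\rangle|+|\langle\xi+h,g\rangle|+\sum_{k\ge1}\frac{\|\xi_k\|^2}k+Q^2 .
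\end{equation}

\emph{Step 4: the right-hand side of (\ref{energy}).} We use the decompositions
\begin{equation}\label{dec}
\xi=w-s^{-2}J\zeta,\qquad\xi+h=(w+\mu\zeta)+(K\zeta-s^{-2}J\zeta).
\end{equation}
In each of them the first part has $\ell^2$ norm $\lesssim N$. By Lemma \ref{lem:phase}, the second part has seminorm $[\,\cdot\,]_\tau\lesssim N$.

Let $b$ be as in Lemma \ref{lem:test}(ii). That lemma and (\ref{dec}) yield
\begin{equation}\label{testb}
\Big\|\sum_kb_k\xi_k\Big\|+\Big\|\sum_kb_k(\xi_k+h_k)\Big\|\lesssim t^\tau N .
\end{equation}
With $b=\beta$ we obtain
\begin{equation}\label{r1}
|\langle\xi+h,f\rangle|\lesssim QN .
\end{equation}

Next, write $g=\nabla\varphi+g'$. Then $g'_1=-\gamma(F(x^0)-F(x^*))$, and $g'_k=(1-\chi_k/\chi_{k-1})\varphi_{k-1}$ for $k\ge2$. Hence $\|g'_k\|\le\gamma L\|\zeta_{k-1}\|/(k-1)$ for $k\ge2$, and
\[
\sum_{k\ge1}k^{2-2p}\|g'_k\|^2\lesssim\gamma^2L^2(N^2+Q^2).
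\]
By (\ref{dec}) and Lemma \ref{lem:sob}(ii), $\sum_{k\ge1}k^{2p-2}\|\xi_k+h_k\|^2\lesssim N^2$. Therefore $|\langle\xi+h,g'\rangle|\lesssim\gamma LN(N+Q)$.

To estimate $\nabla\varphi$, let $1\le j<k$. Lipschitz continuity and $1-\chi_j/\chi_k\le(k-j)/k$ give
\begin{align*}
\|\varphi_k-\varphi_j\|&\le\gamma L\big(\chi_j\|x^k-x^j\|+(\chi_k-\chi_j)\|x^k-x^*\|\big)\\
&\le\gamma L\Big(\|\zeta_k-\zeta_j\|+\frac{2(k-j)}k\|\zeta_k\|\Big).
\end{align*}
For $j\le0$ we simply have $\|\varphi_k-\varphi_j\|\le\gamma L\|\zeta_k-\zeta_j\|$. Since $k^{-2}\sum_{n=1}^{k}n^{-p}\lesssim k^{-1-p}\le k^{-2p}$, Lemma \ref{lem:sob}(i) shows that $[\varphi]_{1-\tau}\lesssim\gamma LN$. By Parseval's identity, $\|\nabla\varphi\|\le2[\varphi]_{1-\tau}$, and $|\langle u,\nabla\varphi\rangle|\le[u]_\tau[\varphi]_{1-\tau}$ for every $u\in\ell^2$. Applying these bounds to the two parts of $\xi+h$ in (\ref{dec}), and adding the bound for $g'$, we find
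\begin{equation}\label{r2}
|\langle\xi+h,g\rangle|\lesssim\gamma LN(N+Q).
\end{equation}

Finally, (\ref{dec}) and Lemma \ref{lem:sob}(ii) give $\sum_{k\ge1}k^{p/2-1}\|\xi_k\|^2\lesssim N^2$. For any integer $m\ge1$, we use this for $k>m$ and (\ref{early}) for $k\le m$:
\begin{equation}\label{r3}
\sum_{k\ge1}\frac{\|\xi_k\|^2}k\lesssim m^{-p/2}N^2+m\Lambda^{2m}Q^2 .
\end{equation}

\emph{Step 5: conclusion.} By (\ref{energy}) and (\ref{r1})--(\ref{r3}),
\[
N^2+S+(\sigma_p^2-\sigma^2)\|\xi\|^2\lesssim(\gamma L+m^{-p/2})N^2+QN+m\Lambda^{2m}Q^2 ,
\]
with a constant that does not depend on $m$, $\gamma$ or $t$. Choose $m$ large and $\theta_p$ small, depending only on $p$, so that the first term on the right is absorbed by the left-hand side. Young's inequality for $QN$ then gives
\[
N^2+S+(\sigma_p^2-\sigma^2)\|\xi\|^2\lesssim Q^2=t^{1-p}R_t^2 .
\]
We have $S=\gamma\sum_{k\ge1}\langle v^k,x^k-x^*\rangle$, and $\|\mu_k\zeta_k\|^2\ge t^{-p}\|x^k-x^*\|^2$ for $1\le k\le t$. This proves (\ref{mainA}). Inequality (\ref{mainB}) is (\ref{testb}) with $b_k=(1-k/(t+1))_+\,k^{-p/2}$ for $k\ge1$. $\Box$

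\subsection{Convergence rate}

We first bound the gap, which is the quantity estimated in \cite{DGJT}.

\begin{theorem}\label{thm:gap}
Assume that Conditions \ref{c1}--\ref{c4} hold. Let $p\in(0,1)$ satisfy $\sigma\le\cos(p\pi/2)$, and let $\gamma\le\theta_p/L$. There is a constant $\Gamma_p$, depending only on $p$, such that for every $t\ge1$ the point (\ref{avg}) satisfies $\|y_t-x^*\|\le\Gamma_pR_t$ and
\begin{equation}\label{gap}
\langle F(x),y_t-x\rangle\le\Gamma_p\,\frac{R_t\,(R_t+\|x-x^*\|)}{\gamma\,t^p}\qquad\text{for all }x\in C .
\end{equation}
In particular, under (\ref{rel}) with $\sigma\in(0,1)$, the choice $p=p_\sigma$ gives the rate $O(t^{-p_\sigma})$.

If $\sup_tR_t<\infty$, then every weak cluster point of $\{y_t\}$ solves (\ref{vi}). If in addition the solution is unique, then $y_t$ converges weakly to it.
\end{theorem}

\textit{Proof.} The weights in (\ref{avg}) sum to one and are at most $2/t$. Hence
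\begin{equation}\label{jensen}
\|y_t-x^*\|^2\le\frac2t\sum_{k=1}^t\|x^k-x^*\|^2 ,
\end{equation}
which is $\lesssim R_t^2$ by (\ref{mainA}). For $x\in C$, monotonicity and $n^k\in N_C(x^k)$ give
\[
\langle F(x),x^k-x\rangle\le\langle v^k,x^k-x\rangle=\langle v^k,x^k-x^*\rangle+\langle v^k,x^*-x\rangle .
\]
Average this inequality with the weights of (\ref{avg}). Then (\ref{mainA}) bounds the first term and (\ref{mainB}) bounds the second, which proves (\ref{gap}).

If $R_t$ is bounded, then so is $\{y_t\}$. By (\ref{gap}), each weak cluster point $y\in C$ satisfies $\langle F(x),y-x\rangle\le0$ for all $x\in C$. Replace $x$ by $y+\lambda(x-y)$, divide by $\lambda$ and let $\lambda\downarrow0$. This shows that $y\in SOL(C,F)$. $\Box$

\begin{remark}
{\rm By (\ref{Rt}), absolute errors $\varepsilon_k=O(k^{-p})$, which need not be summable, leave the rate $O(t^{-p})$ unchanged. If only $\sum\varepsilon_k^2<\infty$, then $R_t^2=O(1+t^{2p-1})$, and the right-hand side of (\ref{gap}) still tends to zero.}
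\end{remark}

\begin{theorem}\label{thm:res}
In the setting of Theorem \ref{thm:gap}, suppose that $\sigma<\sigma_p=\cos(p\pi/2)$. Then
\[
\min_{1\le k\le t}r(x^k)\le\min_{1\le k\le t}\|v^k\|\lesssim\frac{R_t}{\gamma\,t^p\sqrt{\sigma_p^2-\sigma^2}} .
\]
\end{theorem}

\textit{Proof.} Use the last term of (\ref{mainA}) and $\sum_{k=1}^tk^p\ge t^{1+p}/2$. $\Box$

\begin{remark}\label{rem:res}
{\rm Assume (\ref{rel}) with $\sigma\in(0,1)$. For a given horizon $t\ge e^{2/p_\sigma}$, take $p=p_\sigma-1/\log t$ and $\gamma=\theta_p/L$. Then $p\in[p_\sigma/2,p_\sigma]$ and $t^{-p}=e\,t^{-p_\sigma}$, and $\sigma_p^2-\sigma^2$ is of order $1/\log t$. So the best residual is $O(t^{-p_\sigma}\sqrt{\log t})$.

A good index can be recognized from the inexact data. The computable vector $F(x^k)+e^k+n^k$ has norm between $(1-\sigma)\|v^k\|$ and $(1+\sigma)\|v^k\|$. Choosing the shortest such vector loses at most the factor $(1+\sigma)/(1-\sigma)$ in the bound.}
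\end{remark}

\begin{corollary}\label{cor:lin}
Let $C=\HH$, and let $F$ be $L$-Lipschitz and $\nu$-strongly monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge\nu\|x-y\|^2$ with $\nu>0$. Assume (\ref{rel}) with $\sigma\in(0,1)$, and let $\epsilon\in(0,1/2]$. Then Algorithm \ref{alg} with $p=p_\sigma$, $\gamma=\theta_p/L$ and periodic restarts finds $y$ with $\|y-x^*\|\le\epsilon\|x^0-x^*\|$ in
\[
O\big((L/\nu)^{1/p_\sigma}\log(1/\epsilon)\big)
\]
evaluations. The constant depends only on $\sigma$, and the restart period only on $\sigma$ and $L/\nu$.
\end{corollary}

\textit{Proof.} Here $r(x^0)\le L\|x^0-x^*\|$, so $R_t^2\le2\|x^0-x^*\|^2$. Also $\langle v^k,x^k-x^*\rangle\ge\nu\|x^k-x^*\|^2$. By (\ref{jensen}) and the first term of (\ref{mainA}),
\[
\|y_t-x^*\|^2\lesssim\frac{L}{\nu\,t^p}\|x^0-x^*\|^2 .
\]
So the distance to $x^*$ is halved after $t=O((L/\nu)^{1/p})$ steps. Restart from $y_t$, and use $\lceil\log_2(1/\epsilon)\rceil$ such runs. $\Box$

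\subsection{An application to inexact resolvents}

Let $T:\HH\to\HH$ be nonexpansive, for example the resolvent of a maximal monotone operator. Rockafellar's relative criterion \cite{Roc} accepts an approximation $u$ of $Tx$ if
\begin{equation}\label{critB}
\|u-Tx\|\le\sigma\|u-x\| .
\end{equation}
In \cite{Roc} the tolerances vary with the iteration and are summable. For finding points with small residual, any constant tolerance below one is enough.

\begin{corollary}
Let $T$ be nonexpansive with a fixed point $x^*$. Let $\sigma\in(0,1)$ and $0<p<p_\sigma$. Run Algorithm \ref{alg} with $C=\HH$, $F=I-T$ and $\gamma=\theta_p/2$. Use $(1-\sigma^2)(x-u)$ as the inexact value of $F(x)$, where $u$ is any point satisfying (\ref{critB}). Then
\[
\min_{1\le k\le t}\|x^k-Tx^k\|=O\big(\|x^0-x^*\|\,t^{-p}\big),
\]
with a constant that depends only on $p$ and $\sigma$.
\end{corollary}

\textit{Proof.} The mapping $F$ is monotone and $2$-Lipschitz. With $a=x-u$ and $v=F(x)$,
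\[
\|(1-\sigma^2)a-v\|^2-\sigma^2\|v\|^2=(1-\sigma^2)\big(\|a-v\|^2-\sigma^2\|a\|^2\big)\le0 .
\]
So (\ref{rel}) holds, and Theorem \ref{thm:res} applies. $\Box$

\section{The optimality of the convergence rate}\label{sec:low}

A \emph{method with $t$ evaluations} chooses points $x_1,\dots,x_t\in\HH$, receives an inexact value of $F$ at each of them, and returns a point $y$. Each choice is a measurable function of the previous answers and of a random seed. The method knows $x^0$ and all the numerical parameters below. Its memory and its amount of computation are not restricted.

\begin{theorem}\label{thm:low}
Let $\HH$ be infinite-dimensional, $C=\HH$ and $x^0\in\HH$. Let $\sigma\in(0,1)$, $p=p_\sigma$, $s=\sqrt{1-\sigma^2}$, $L,R>0$ and $0<\nu<sL/3$. For every method with $t$ evaluations there exist
\begin{itemize}
\item an affine, $L$-Lipschitz and $\nu$-strongly monotone mapping $F$, whose zero $x^*$ satisfies $\|x^0-x^*\|=R$, and
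\item a rule for the answers that always obeys (\ref{rel}),
\end{itemize}
such that, with probability at least $1/2$,
\begin{equation}\label{low1}
\|y-x^*\|\ge\frac R2\Big(1-\Big(\frac{3\nu}{sL}\Big)^{1/p}\Big)^{t+1}.
\end{equation}
For $\nu=\frac13sL(t+2)^{-p}$, inequality (\ref{low1}) implies
\begin{equation}\label{low2}
\|F(y)\|\ge\frac{sLR}{18(t+2)^p}\qquad\text{and}\qquad\sup_{\|x-x^0\|\le2R}\langle F(x),y-x\rangle\ge\frac{sLR^2}{432(t+2)^p}.
\end{equation}
\end{theorem}

\textit{Proof.} After a translation and a rescaling of $F$, we may assume that $x^0=0$ and $L=3/s$. Then $\nu<1$.

\smallskip
\emph{Step 1: two operators on $\ell^2(\ZZ;\mathbb R)$.} Define
\[
(Bu)_k=-u_{k-1}+\sum_{j\ge1}c_ju_{k-1+j}.
\]
Then $\|B\|\le2$. If $u$ is supported on $k<i$, then $Bu$ is supported on $k\le i$. Write $1-z=\varrho e^{i\vartheta}$ with $|\vartheta|<\pi/2$. The symbol of $B$ is
\[
\widehat B=-z(1-\bar z)^p=(1-z)(1-\bar z)^{p-1}=\varrho^pe^{i(2-p)\vartheta}.
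\]
Let $A$ be the operator with symbol $\widehat A=s^{-1}\varrho^pe^{i\vartheta}$. It maps real sequences to real sequences, it is monotone, and $\|A\|\le2/s$. Since $\cos((1-p)\vartheta)\ge\sin(p\pi/2)=s$, we have
\[
|\widehat B/\widehat A-1|^2=s^2-2s\cos((1-p)\vartheta)+1\le1-s^2=\sigma^2 .
\]
Consequently,
\begin{equation}\label{BA}
\|Bu-Au\|\le\sigma\|Au\|\quad\text{for all }u .
\end{equation}

Let $\rho\in(0,1)$ solve $(1-\rho)^p=\nu\rho$. Then $\rho\ge1-\nu^{1/p}$. Put $\bar u_k=R\sqrt{1-\rho^2}\,\rho^k$ for $k\ge0$ and $\bar u_k=0$ for $k<0$, so that $\|\bar u\|=R$. For $k\ge1$ we have $(B\bar u)_k=-(1-\rho)^p\bar u_{k-1}=-\nu\bar u_k$. Hence $(B+\nu I)\bar u$ is supported on $k\le0$.

\smallskip
\emph{Step 2: a random embedding.} Choose mutually orthogonal subspaces $E_k\subset\HH$, $k\in\ZZ$, each of a large finite dimension $D$. Let $a_k\in E_k$ be independent and uniformly distributed unit vectors, independent of the seed. They define an isometry $Uu=\sum_ku_ka_k$. Set
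\[
x^*=U\bar u,\qquad F(x)=(UAU^*+\nu I)(x-x^*).
\]
This mapping is $\nu$-strongly monotone and $(3/s)$-Lipschitz.

Let $\Pi_i$ be the projection onto the coordinates $k<i$. Consider the run in which the $i$-th query $x_i$ receives the answer
\[
G_i=\nu x_i+UB\Pi_iU^*x_i-U(B+\nu I)\bar u ,
\]
and write $x_{t+1}=y$. By the support properties in Step 1, $G_i$ depends only on $x_i$ and on the vectors $a_k$ with $k\le i$. By induction, $x_i$ depends only on the seed and on the $a_k$ with $k<i$. Given these, the expectation of $\sum_{k\ge i}\langle x_i,a_k\rangle^2$ is at most $\|x_i\|^2/D$.

Let $\delta>0$ and take $D\ge2(t+1)/\delta^2$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{event}
\|(I-\Pi_i)U^*x_i\|\le\delta\|x_i\|\qquad\text{for }i=1,\dots,t+1 .
\end{equation}
By Fubini's theorem we can fix the vectors $a_k$ so that (\ref{event}) has probability at least $1/2$ with respect to the seed alone.

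\smallskip
\emph{Step 3: the answers are admissible.} Suppose that (\ref{event}) holds and that $\delta\le\rho^{t+1}/4$. Put $d_i=x_i-x^*$. Then
\[
\|d_i\|\ge\|(I-\Pi_i)U^*d_i\|\ge\rho^iR-\delta(\|d_i\|+R).
\]
Therefore
\begin{equation}\label{far}
\|d_i\|\ge\tfrac12\rho^{t+1}R\qquad\text{and}\qquad\|x_i\|\le(1+2\rho^{-t-1})\|d_i\| .
\end{equation}
For $i\le t$ we have $G_i-F(x_i)=U(B-A)U^*d_i-UB(I-\Pi_i)U^*x_i$. So (\ref{BA}) and (\ref{event}) give
\[
\|G_i-F(x_i)\|\le\sigma\|AU^*d_i\|+2\delta\|x_i\| .
\]
Since $A$ is monotone, $\|F(x_i)\|^2\ge\|AU^*d_i\|^2+\nu^2\|d_i\|^2$. Together with $\|F(x_i)\|\le3\|d_i\|/s$, this yields
\[
\|F(x_i)\|-\|AU^*d_i\|\ge\frac{s\nu^2}6\|d_i\| .
\]
We choose $\delta$ at the outset so small that also $2\delta(1+2\rho^{-t-1})\le\sigma s\nu^2/6$. Then (\ref{event}) implies $\|G_i-F(x_i)\|\le\sigma\|F(x_i)\|$ for all $i\le t$.

The rule for the answers is now the following: return $G_i$ if it obeys (\ref{rel}), and return $F(x_i)$ otherwise. On the event (\ref{event}) this rule produces the run of Step 2. Thus (\ref{far}) with $i=t+1$ proves (\ref{low1}).

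\smallskip
\emph{Step 4: residual and gap.} Return to the original scaling. For $\nu=\frac13sL(t+2)^{-p}$, inequality (\ref{low1}) gives $\|y-x^*\|\ge R/(2e)\ge R/6$. Hence $\|F(y)\|\ge\nu R/6$. Let $x$ be the point of the segment $[x^*,y]$ at distance $R/12$ from $x^*$. Then $\|x-x^0\|\le2R$, and strong monotonicity gives
\[
\langle F(x),y-x\rangle\ge\nu\|x-x^*\|\,\|y-x\|\ge\nu R^2/144 .
\]
This proves (\ref{low2}). $\Box$

\begin{remark}
{\rm Assume (\ref{rel}), $C=\HH$ and $\|x^0-x^*\|\le R$. With $p=p_\sigma$ and $\gamma=\theta_p/L$, Theorem \ref{thm:gap} bounds the supremum in (\ref{low2}) by a constant times $LR^2t^{-p_\sigma}$. So in infinite dimensions the best worst-case gap is $LR^2t^{-p_\sigma}$, up to factors depending only on $\sigma$.

Likewise, if $\nu\le sL/6$, then (\ref{low1}) shows that reducing the distance by a factor $\epsilon$, with probability greater than $1/2$, requires
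\[
t+1\ge\frac12\Big(\frac{sL}{3\nu}\Big)^{1/p_\sigma}\log\frac1{2\epsilon}.
\]
This matches Corollary \ref{cor:lin} for large $L/\nu$ and small $\epsilon$.}
\end{remark}

\section*{Conclusions}

Solvable monotone Lipschitz variational inequalities can be solved to any accuracy from evaluations with any fixed relative error $\sigma\in(0,1)$, although the extragradient method can fail at every such level. The price is a change of exponent. The rate $O(1/t)$ of the gap, which summable errors preserve, becomes $O(t^{-(2/\pi)\arccos\sigma})$, and in infinite dimensions this cannot be improved.

Some questions remain open. We do not know whether the factor $\sqrt{\log t}$ in the residual bound is necessary. The constants $\theta_p$ and $\Gamma_p$ were not computed, and our estimates for them degenerate as $p$ tends to $0$ or $1$. Algorithm \ref{alg} stores all past iterates, and we have not shown that the whole sequence $\{y_t\}$ converges when the solution is not unique.

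\end{document}
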